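\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\title{ReLU Generators Cannot Hide Their Slopes}
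\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To show that ReLU pushforwards of a Gaussian are hard to learn, Chen, Li and Li deform a network so that its slopes shrink while the low-degree moments of its output stay fixed. We ask whether the slopes can be changed while the \emph{entire} output distribution stays fixed.

They cannot. For any piecewise affine $F$ and standard Gaussian $g$, the law of $F(g)$ determines the joint law of $F(g)$ and $JJ^\top$, where $J$ is the Jacobian of $F$ at $g$. No assumption on depth, size, latent dimension or injectivity is needed. In particular, all ReLU networks generating a given distribution have the same Lipschitz constant, and a ReLU network generating a Gaussian is affine.

For networks with $k$ ReLUs in total, moments of degree $2^{\Theta(k)}$ are necessary and sufficient to determine the law, and the statistical query complexity of distinguishing it from $\calN(0,\Id_d)$ is $d^{2^{\Theta(k)}}$. For one hidden layer, at an accuracy depending only on $k$, we raise the known lower bound from $d^{\Omega(k)}$ to $d^{\Omega(k^2)}$.

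The main tool is a linear ODE, indexed by the faces of the linear regions, whose solutions are iterated Gaussian integrals that admit no cancellations.
\end{abstract}

\section{Introduction}

A ReLU generator represents a distribution as the law $D_F$ of $F(g)$, where $g\sim\calN(0,\Id_n)$ and $F:\R^n\to\R^d$ is a ReLU network. Such a representation is far from unique, even after allowing for rotations of the latent space. For example,
\[
\sgn(g_1g_2)\min(|g_1|,|g_2|)\qquad\text{and}\qquad \sgn(g_1g_2)\min(|g_1|,|g_2|)\cdot\sgn(|g_1|-|g_2|)
\]
have the same law, although only the first is a continuous function of $g$. Among continuous maps, a homogeneous piecewise linear function on the plane that is supported on several disjoint sectors keeps its law when the sectors are rotated separately and remain disjoint. When $n>d$, each output has a whole complex of polyhedra as its preimage, and it is unclear which features of $F$ survive in $D_F$.

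One feature matters especially in the hardness result of Chen, Li and Li \cite{CLL22}. They need a network whose output has the first $m$ moments of $\calN(0,1)$. It is easy to approach this with enormous slopes. Their main step is a ``weight reduction'': an ODE lowers the slopes while holding those $m$ moments fixed. The distribution itself changes along their flow, and the network grows with $m$. One might hope that extra depth or extra latent variables would give a lossless version, or a single nonlinear network that works for all $m$.
\begin{center}
\emph{Can the slopes of a ReLU generator be changed without changing its distribution?\\ If not, for how many moments can the change be concealed?}
\end{center}

\subsection{Our Results}

Near almost every $z$, a piecewise affine map has the form $z\mapsto Az+b$. We call $\theta_F(z)=(b,AA^\top)$ its \emph{type} at $z$. This is the local affine map up to a rotation of the latent space.

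\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
If $F$ and $F'$ are piecewise affine and $D_F=D_{F'}$, then $(F(g),\theta_F(g))$ and $(F'(g'),\theta_{F'}(g'))$ have the same law. The latent dimensions may differ.
\end{theorem}

Thus even a scalar output of a deep network with many inputs reveals, through its law alone, the distribution of the norm of its gradient.

\begin{corollary}\label{cor:rigid}
Let $F:\R^n\to\R^d$ and $F':\R^{n'}\to\R^d$ be continuous and piecewise affine.
\begin{enumerate}
\item If $D_F=D_{F'}$, then $F$ and $F'$ have the same Lipschitz constant.
\item If $D_F$ is Gaussian, then $F$ is affine.
\item If $D_F=D_{F'}$ and $F$ is injective, then $F'(z)=F(Uz)$ for a matrix $U$ with $UU^\top=\Id_n$.
\end{enumerate}
\end{corollary}

Part 3 assumes nothing further about $F'$, so an exact fit recovers an injective generator however overparametrized the fitted network is. Each hypothesis of Part 2 is needed. Both the discontinuous $\sgn(g_1)g_2$ and the Lipschitz $(g_1^2-g_2^2)/(g_1^2+g_2^2)^{1/2}$ are standard Gaussian, and for a uniform latent variable the tent map is a counterexample. These are statements about exact equality of laws. A modification on a set of tiny measure can of course change the Lipschitz constant arbitrarily.

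For the second question we count the total number $k$ of ReLUs, with affine operations free.

\begin{theorem}[informal, see Theorem~\ref{thm:moments}]
Two $k$-ReLU generators with the same moments up to degree $3\cdot16^k$ have the same law. Moments up to degree $2^{k-1}$ do not suffice.
\end{theorem}

This has consequences for statistical query (SQ) algorithms. With $k$ ReLUs, the construction of \cite{CLL22} gives a lower bound of $d^{\Omega(k)}$ for distinguishing a generator from $\calN(0,\Id_d)$. The true exponent is exponential in $k$, and it is superlinear even for one hidden layer.

\begin{theorem}[informal, see Theorems~\ref{thm:deep}, \ref{thm:upper} and \ref{thm:shallow}]
Fix a large $k$ and let $d\to\infty$. Distinguishing $\calN(0,\Id_d)$ from $k$-ReLU pushforwards at total variation distance $0.49$ has SQ complexity $d^{2^{\Theta(k)}}$. For bias-free one-hidden-layer networks, at a distance $\epsilon_k>0$, the SQ complexity is at least $d^{\Omega(k^2)}$.
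\end{theorem}

Both lower bounds also apply to improper learning. The deep construction has weights of size $d^{2^{O(k)}}$, which is polynomial only for fixed $k$. The shallow construction has weights bounded independently of $d$, but we do not quantify them or $\epsilon_k$. A count of parameters suggests that $k^2$ is the correct exponent for one hidden layer, and we leave this open.

\subsection{Our Techniques}

Consider a scalar output. A linear region $P$ on which $F(z)=\ip{u,z}+b$ contributes
\[
e^{bs+\|u\|^2s^2/2}\cdot\Pr[g+su\in P]
\]
to the moment generating function. The first factor displays the type. The difficulty is that the second factor may itself decay like $e^{-cs^2}$, so growth rates alone cannot tell a steep piece from a shallow one.

We separate the factors algebraically. Differentiating in $s$ replaces an integral over a polyhedron by integrals over its facets. Each facet that contributes loses a positive amount of slope. As a result, the second factor is a combination of iterated integrals of functions $e^{\alpha s^2+\beta s}$ with $\alpha\neq0$. Those functions have no elementary antiderivative, and this forces their iterated integrals to be linearly independent, even with exponentials as coefficients. Pieces of different types therefore cannot cancel.

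The same differentiation gives a linear ODE of dimension $2^{O(k)}$. A Wronskian argument bounds the order to which its solutions can vanish, and hence the number of moments needed.

For the shallow lower bound, we begin with a discontinuous, exactly Gaussian sum of $O(k)$ independent gadgets. Correlating their inputs provides $\Theta(k^2)$ parameters without adding a neuron. We show that these parameters control $\Omega(k^2)$ cumulants, so they can repair the error made when the gadgets become continuous. Corollary~\ref{cor:rigid} then certifies that the repaired network is not Gaussian.

\subsection{Related Work}

\paragraph{Identifiability.} The closest result is that of Kivva, Rajendran, Ravikumar and Aragam \cite{KRRA22}. For Gaussian mixture priors and $n\le d$, they identify the prior among weakly injective piecewise affine decoders, and the decoder among injective ones. This gives Part 3 of Corollary~\ref{cor:rigid} when $F'$ is also injective. Wu \cite{Wu26} treats certain non-injective decoders under symmetry-breaking conditions. When each affine piece is injective, the output density is locally a finite sum of Gaussian densities, and types can be read off from it. The new content of Theorem~\ref{thm:informal} concerns pieces with a kernel, where this description fails. For the particular functions $\max$ and $\min$ of a normal vector there is a classical literature on identifying parameters \cite{AG77,Muk10}.

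\paragraph{Lower bounds.} Our SQ bounds use the hidden subspace method of \cite{DKS17}, which builds on \cite{FGRVX17}. Hardness of supervised learning \cite{DV21,CGKM22,LZZ24} is another source of hard generators, but it uses networks that grow with $d$. For the exponent of $d$ at fixed $k$, the best earlier bound we know is that of \cite{CLL22}. Our deep instance combines two known ideas: planar functions that change sign under a small rotation \cite{DKKZ20}, and repeated folding \cite{MPCB14,Tel16}. Correcting moments through a full-rank Jacobian while removing a discontinuity is the idea of \cite{CLL22}. Our addition there is the quadratic supply of parameters and the proof that they are independent enough.

\paragraph{Differential equations.} Differential systems for Gaussian measures of polyhedra, indexed by faces, appear in work of Koyama \cite{Koy16}. Lemma~\ref{lem:liouville} is a case of Liouville's theory of integration in finite terms \cite{Ros72}. Deducing independence of iterated integrals from such a statement follows \cite{DDMS11}, and Lemma~\ref{lem:order} is a simple multiplicity estimate in the style of \cite{BB85}. We prove the versions we need.

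\section{Technical Preliminaries}

\paragraph{Notation.} The symbols $g,g'$ denote standard Gaussian vectors and $\gamma$ denotes their density, in the dimension given by the context. We write $D_F$ for the law of $F(g)$.

\paragraph{Piecewise affine maps and networks.}

\begin{definition}
A map $F:\R^n\to\R^d$ is \emph{piecewise affine} if $\R^n$ is covered by finitely many $n$-dimensional polyhedra $P_i$ with disjoint interiors, and $F(z)=A_iz+b_i$ for almost every $z\in P_i$. Continuity is not required. The \emph{type} on $P_i$ is $\theta_F=(b_i,A_iA_i^\top)$. We say $F$ has \emph{complexity $k$} if one can use at most $2^k$ polyhedra, each an intersection of at most $k$ halfspaces.
\end{definition}

\begin{definition}
A \emph{$k$-ReLU network} computes $h_j=\relu(\ell_j(z,h_1,\ldots,h_{j-1}))$ for $j=1,\ldots,k$, with $\ell_j$ affine, and outputs an affine function of $(z,h_1,\ldots,h_k)$. It has \emph{one hidden layer} if every $\ell_j$ depends only on $z$.
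\end{definition}

Fixing which units are active makes all preactivations affine in $z$, so a $k$-ReLU network has complexity $k$. It can be written as
\begin{equation}\label{eq:form}
F(z)=Az+b+Ch(Wz),\qquad W\in\R^{k\times n},\quad C\in\R^{d\times k},\quad h:\R^k\to\R^k.
\end{equation}
With one hidden layer, it has size at most $k+2$ in the sense of \cite{CLL22}. Conversely, their instance for $m$ moments is an $O(m)$-ReLU network.

For $\eta>0$ we will use the $2$-ReLU \emph{switch}
\[
S_\eta(y,z)=(|y+\eta z|-|y|)/\eta .
\]
It satisfies $|S_\eta(y,z)|\le|z|$, and it equals $S_0(y,z):=\sgn(y)z$ whenever $|y|>\eta|z|$.

\begin{fact}[Gaussian Poincar\'e inequality]\label{fact:poincare}
A Lipschitz function $f$ satisfies $\Var f(g)\le\E\|\nabla f(g)\|^2$, with equality only if $f$ is affine.
\end{fact}

\noindent In the Hermite basis, the two sides are $\sum_{\alpha\ne0}\hat f_\alpha^2$ and $\sum_\alpha|\alpha|\hat f_\alpha^2$.

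\paragraph{Statistical queries.} Given $\phi:\R^d\to[-1,1]$, the oracle $\STAT(\tau)$ for a distribution $D$ returns $\E_D\phi$ up to an arbitrary error of at most $\tau$. An algorithm \emph{tests} a family $\mathcal D$ if it distinguishes $D=\calN(0,\Id_d)$ from every $D\in\mathcal D$ with probability at least $2/3$. If all of $\mathcal D$ is $\epsilon$-far from $\calN(0,\Id_d)$ in total variation, then any learner for $\mathcal D\cup\{\calN(0,\Id_d)\}$ with error below $\epsilon/2$ yields a tester making the same queries.

\paragraph{Iterated integrals.} Let $\calP=\{\alpha s^2+\beta s:\alpha,\beta\in\R\}$, and let $\calQ\subset\calP$ consist of the polynomials with $\alpha\ne0$. For finite words $w$ over the alphabet $\calQ$, define entire functions by
\[
I_\emptyset=1,\qquad I_{qw}(s)=\int_0^se^{q(t)}I_w(t)\,\mathrm dt .
\]
Let $\K$ be the field of meromorphic functions generated over $\R$ by $s$ and all $e^p$ with $p\in\calP$. It is closed under differentiation. We order $\calP$ by growth as $s\to+\infty$. If $p_1<p_2$, then $e^{p_1-p_2}$ is exponentially small in $s$. In particular, the $e^p$ are linearly independent over $\R$.

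\section{The Distribution Determines the Slopes}

We now state the main theorem formally. For a type $\theta$, define the measure
\[
\mu_{F,\theta}(B)=\Pr[F(g)\in B\text{ and }\theta_F(g)=\theta],
\]
so that $D_F=\sum_\theta\mu_{F,\theta}$.

\begin{theorem}\label{thm:main}
Let $F:\R^n\to\R^d$ and $F':\R^{n'}\to\R^d$ be piecewise affine. If $D_F=D_{F'}$, then $\mu_{F,\theta}=\mu_{F',\theta}$ for every $\theta$.
\end{theorem}

The proof rests on the following statement, which is proved in Section~\ref{sec:indep}.

\begin{theorem}\label{thm:indep}
The functions $I_w$ are linearly independent over $\K$.
\end{theorem}

To connect it to networks, fix a polyhedron $P\subseteq\R^n$ and an affine function $\ell(z)=\ip{u,z}+b$. Let $Q$ be a nonempty face of $P$, possibly $P$ itself. Let $z_Q$ be the point of its affine hull nearest the origin, and let $u_Q$ be the projection of $u$ onto the linear space parallel to $Q$. Put
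\[
Y_Q(s)=\int_Qe^{s\ell(z)}\gamma(z)\,\mathrm{d}\mathrm{vol}_Q(z),\qquad p_Q(s)=\ell(z_Q)s+\|u_Q\|^2s^2/2,
\]
where the volume on a vertex is counting measure. For a facet $R$ of $Q$, let $\nu_{Q,R}$ be its outer unit normal within the affine hull of $Q$.

\begin{lemma}\label{lem:ode}
For every nonempty face $Q$,
\begin{equation}\label{eq:ode}
Y_Q'=p_Q'Y_Q-\sum_{R\text{ facet of }Q}\ip{u,\nu_{Q,R}}\,Y_R .
\end{equation}
Moreover, $e^{-p_Q}Y_Q$ is a finite real linear combination of the $I_w$.
\end{lemma}

\begin{proof}
On $Q$ we have $\ell(z)=\ell(z_Q)+\ip{u_Q,z}$. Hence the divergence along $Q$ of the vector field $e^{s\ell}\gamma\,u_Q$ is
\[
\bigl(s\|u_Q\|^2-\ip{u_Q,z}\bigr)e^{s\ell}\gamma=\bigl(p_Q'(s)-\ell\bigr)e^{s\ell}\gamma .
\]
Its integral over $Q$ is $p_Q'Y_Q-Y_Q'$. The divergence theorem gives \eqref{eq:ode}, since Gaussian decay removes any contribution from infinity.

Set $\phi_Q=e^{-p_Q}Y_Q$. Then \eqref{eq:ode} reads
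\[
\phi_Q'=-\sum_R\ip{u,\nu_{Q,R}}\,e^{p_R-p_Q}\phi_R .
\]
By Pythagoras, the coefficient of $s^2$ in $p_R-p_Q$ is $-\ip{u,\nu_{Q,R}}^2/2$. So $p_R-p_Q\in\calQ$ for every nonzero term. The second claim follows by integrating from $0$ and inducting on $\dim Q$. If $Q$ has no facets, then $\phi_Q$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Theta$ be the finite set of types of $F$ and $F'$. For $v\in\R^d$ and $\theta=(b,\Sigma)$, put
\[
p_\theta(s)=\ip{v,b}s+(v^\top\Sigma v)s^2/2 .
\]
For $v$ outside a proper algebraic subset of $\R^d$, the polynomials $p_\theta$, $\theta\in\Theta$, are distinct. Fix such a $v$.

Apply Lemma~\ref{lem:ode} to each piece $P$ of $\ip{v,F}$ and of $\ip{v,F'}$. Since $P$ is full-dimensional, $z_P=0$, and $p_P=p_\theta$ for the type $\theta$ of that piece. Summing over the pieces of one type gives
\[
\int e^{s\ip{v,x}}\,\mathrm d(\mu_{F,\theta}-\mu_{F',\theta})(x)=e^{p_\theta(s)}\sum_wc_{\theta,w}I_w(s)
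\]
for real constants $c_{\theta,w}$. The left sides sum to zero over $\theta$. By Theorem~\ref{thm:indep}, $\sum_\theta c_{\theta,w}e^{p_\theta}=0$ for each $w$. As the $p_\theta$ are distinct, every $c_{\theta,w}$ vanishes.

Taking $s=1$, the Laplace transforms of $\mu_{F,\theta}$ and $\mu_{F',\theta}$ agree on a dense set of $v$. They are finite and continuous on $\R^d$, so the measures are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
The Lipschitz constant of a continuous piecewise affine map is $\max_i\|A_iA_i^\top\|_\op^{1/2}$. Every piece has positive Gaussian measure, so Theorem~\ref{thm:main} gives Part 1.

If $D_F=\calN(b,\Sigma)$, compare $F$ with $z\mapsto\Sigma^{1/2}z+b$. Every piece of $F$ must have type $(b,\Sigma)$. Thus the $j$th coordinate $f$ of $F$ satisfies $\|\nabla f\|^2=\Sigma_{jj}=\Var f(g)$ almost everywhere. Fact~\ref{fact:poincare} gives Part 2.

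For Part 3, the image of $F$ is a finite union of polyhedra. It is therefore closed and equals the support of $D_F$. The same holds for $F'$, so the images coincide. The inverse $F^{-1}$ is affine on each closed polyhedron $F(P_i)$, hence continuous. So $F^{-1}\circ F'$ is continuous and piecewise affine, and it generates $\calN(0,\Id_n)$. By Part 2 it is affine. Its mean and covariance show that it is $z\mapsto Uz$ with $UU^\top=\Id_n$.
\end{proof}

\section{Independence of Iterated Gaussian Integrals}\label{sec:indep}

This section proves Theorem~\ref{thm:indep}. We first handle a single integration.

\begin{lemma}\label{lem:liouville}
No nonzero finite sum $\sum_{q\in\calQ}c_qe^q$ with real coefficients is the derivative of an element of $\K$.
\end{lemma}

\begin{proof}
A nonzero $h\in\K$ is a quotient of two finite sums of terms $r_pe^p$ with $r_p$ polynomial. Factoring the dominant term out of each sum gives
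\[
h=re^p(1+\xi),
\]
where $r\ne0$ is rational and both $\xi$ and $\xi'$ are exponentially small as $s\to+\infty$. Consequently
\[
h'=e^p\bigl(r'+p'r+O(e^{-cs})\bigr)\quad\text{for some }c>0.
\]

Suppose $h'=\sum c_qe^q\ne0$. We may assume that $re^p$ is not constant. Indeed, if it is, subtracting it from $h$ leaves a nonzero element of $\K$ that tends to zero, whose dominant term is not constant. Hence $r'+p'r\neq0$.

Let $q$ be the largest exponent with $c_q\ne0$. Comparing growth rates gives $p=q$. Then $r'+q'r-c_q$ is rational and exponentially small, so $r'+q'r=c_q$. A complex pole of $r$ would give the left side a pole, so $r$ is a polynomial. But $q'$ has degree one, so the left side has degree $\deg r+1\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Suppose there is a nontrivial finite relation $\sum_wf_wI_w=0$ with $f_w\in\K$. Choose one in which the greatest length $L$ of a word with $f_w\neq0$ is minimal. Subject to this, minimize the number of such words of length $L$. Clearly $L\ge1$. After dividing, we may assume $f_{q_0v}=1$ for some word $q_0v$ of length $L$. Differentiation gives
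\[
\sum_w\Bigl(f_w'+\sum_qf_{qw}e^q\Bigr)I_w=0 .
\]
Here a word $w$ of length $L$ has coefficient $f_w'$, and the coefficient of $q_0v$ is zero. By minimality, all coefficients of the new relation vanish. So $f_w$ is constant for every $w$ of length $L$. The coefficient of $I_v$ now gives $-f_v'=\sum_qf_{qv}e^q$, with constant coefficients and $f_{q_0v}=1$. This contradicts Lemma~\ref{lem:liouville}.
\end{proof}

\section{Finitely Many Moments}

Write $m_k=3\cdot16^k$.

\begin{theorem}\label{thm:moments}
Let $k\geq1$. If $F,F'$ are piecewise affine of complexity $k$, and $D_F,D_{F'}$ have the same moments of degree at most $m_k$, then $D_F=D_{F'}$. On the other hand, there are two $k$-ReLU networks $\R^2\to\R^3$ with mutually singular laws and the same moments of degree at most $2^{k-1}$.
\end{theorem}

We need one lemma for each direction. Let $\ord$ denote the order of vanishing at $s=0$.

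\begin{lemma}\label{lem:order}
Let $Y'=B(s)Y$, where $B$ is an $N\times N$ matrix of polynomials of degree at most one. If $c$ is a constant row vector and $y=cY$ is not identically zero, then $\ord y<N(N+1)/2$.
\end{lemma}

\begin{proof}
The functions $cZ$, as $Z$ ranges over all solutions of the system, form a space of dimension $r\le N$. Choose a basis $y_1=y,y_2,\ldots,y_r$ of it, and a fundamental matrix $\Phi$ with $c\Phi=(y_1,\ldots,y_r,0,\ldots,0)$. Both $\Phi$ and $\Phi^{-1}$ are analytic.

Define $c_0=c$ and $c_{j+1}=c_j'+c_jB$. Then $c_j$ has degree at most $j$, and $(cZ)^{(j)}=c_jZ$ for every solution $Z$. The matrix $C$ with rows $c_0,\ldots,c_{r-1}$ therefore satisfies
\[
C=[\,\mathcal W\mid0\,]\,\Phi^{-1},
\]
where $\mathcal W$ is the Wronskian matrix of $y_1,\ldots,y_r$. These functions are analytic and independent, so $\det\mathcal W\not\equiv0$. Thus $C$ has a nonzero $r\times r$ minor. This minor is a polynomial of degree at most $\binom r2$, and it equals $\det\mathcal W$ times an analytic function. Hence $\ord\det\mathcal W\le\binom r2$.

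Every entry of the first column of $\mathcal W$ has order at least $\ord y-r+1$. So $\ord y\le\binom r2+r-1$.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $N=2^r$, write $\vartheta$ for the polar angle of $z\in\R^2$, and let $\psi(z)=\sgn\sin(N\vartheta)$. The function
\[
h(z)=\psi(z)\,\|z\|\sin\bigl(\dist(\vartheta,\tfrac\pi N\mathbb Z)\bigr)
\]
is an $(r+1)$-ReLU network with coefficients $O(1)$. Both $\psi$ and all odd powers of $h$ are orthogonal in $L^2(\gamma)$ to the polynomials of degree less than $N$.
\end{lemma}

\begin{proof}
For a unit vector $\nu$, the fold $x\mapsto x-2\relu(\ip{\nu,x})\nu$ reflects one halfplane onto the other and uses one ReLU. Rotate $z$ by $-\pi/(2N)$ and fold onto the upper halfplane. Then, for $j=1,\ldots,r$, fold the sector $[0,\pi/2^{j-1}]$ onto $[0,\pi/2^j]$. The result has norm $\|z\|$ and angle $\varphi=\dist(\vartheta-\frac{\pi}{2N},\frac{2\pi}N\mathbb Z)$. A linear functional of it equals $\|z\|\sin(\frac\pi{2N}-\varphi)=h(z)$.

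Rotation by $\pi/N$ negates $\psi$ and the odd powers of $h$. So their angular Fourier series contain only odd multiples of $N$. A polynomial of degree less than $N$ contains none of these frequencies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Fix $v$ and let $y(s)=\E e^{s\ip{v,F(g)}}-\E e^{s\ip{v,F'(g')}}$. Each piece has at most $2^k$ nonempty faces. Stacking \eqref{eq:ode} over all faces of all pieces of both maps puts $y$ in the form of Lemma~\ref{lem:order}, with $N\le2\cdot4^k$. Since $N(N+1)/2\le m_k<\ord y$, we get $y\equiv0$. As $v$ was arbitrary, $D_F=D_{F'}$.

For the second claim take $z\mapsto(z,\pm h(z))$ with $r=k-1$. The two laws are singular because $h\neq0$ almost everywhere. The moment $\E[g^\alpha(\pm h(g))^j]$ does not depend on the sign when $j$ is even. It vanishes when $j$ is odd and $|\alpha|<2^{k-1}$.
\end{proof}

\section{Statistical Query Bounds}

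Both lower bounds use the following version of the argument of \cite{DKS17}, proved in Appendix~\ref{app:sq}.

\begin{lemma}\label{lem:sq}
Let $d$ be sufficiently large, $t\in\{1,2\}$ and $1\le N\le d^{1/3}$. Let $(1+\psi)\gamma$ be a probability density on $\R^t$, where $\|\psi\|_{L^2(\gamma)}\le\beta$ and $\psi$ is orthogonal to the polynomials of degree less than $N$. For each $V\in\R^{d\times t}$ with orthonormal columns, let $D_V$ be within total variation distance $\beta d^{-N/8}/2$ of $(1+\psi(V^\top x))\gamma(x)$. Then testing $\{D_V\}$ takes $e^{\Omega(\sqrt d)}$ queries to $\STAT(3\beta d^{-N/8})$.
\end{lemma}

\subsection{Networks of Arbitrary Depth}

\begin{theorem}\label{thm:deep}
Let $d$ be sufficiently large and $3\le k\le\frac13\log_2d$. There is a family of $k$-ReLU networks $\R^d\to\R^d$, with coefficients $O(2^kd^{2^{k-6}})$, whose laws are $0.49$-far from $\calN(0,\Id_d)$ and take $e^{\Omega(\sqrt d)}$ queries to $\STAT(3d^{-2^{k-6}})$ to test.
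\end{theorem}

\begin{proof}
Take $N=2^{k-3}$, and let $\psi,h$ be as in Lemma~\ref{lem:fold}. Reflection in the first axis negates $\psi$. Hence $z\mapsto(z_1,\psi(z)z_2)$ generates the density $(1+\psi)\gamma$, which is at total variation distance $1/2$ from $\gamma$.

Put $\eta=d^{-N/8}/(2N)$. For $V=(v_1,v_2)$, define
\[
F_V(z)=(\Id-v_2v_2^\top)z+S_\eta\bigl(h(V^\top z),\ip{v_2,z}\bigr)\,v_2 .
\]
This uses $(k-2)+2$ ReLUs and has coefficients $O(1/\eta)$. With $S_0$ in place of $S_\eta$, it would generate exactly $(1+\psi(V^\top x))\gamma(x)$. The two switches agree unless $|h(V^\top z)|\le\eta\|V^\top z\|$. Since $\dist(\vartheta,\frac\pi N\mathbb Z)$ is uniform on $[0,\frac\pi{2N}]$, that event has probability at most $N\eta=d^{-N/8}/2$. Apply Lemma~\ref{lem:sq} with $\beta=1$.
\end{proof}

Theorem~\ref{thm:moments} yields a matching exponent, with no restriction on the weights.

\begin{theorem}\label{thm:upper}
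Fix $k\ge1$ and $\epsilon>0$, and put $M=m_k+2$. For $d\ge d_0(k,\epsilon)$, the family of all $k$-ReLU pushforwards that are $\epsilon$-far from $\calN(0,\Id_d)$ can be tested with $(d+1)^M$ queries to $\STAT(d^{-3M})$.
\end{theorem}

The tester compares truncated moments with their Gaussian values. Its analysis is a compactness argument, given in Appendix~\ref{app:upper}.

\subsection{Networks With One Hidden Layer}

\begin{theorem}\label{thm:shallow}
For every $r\ge1$ there is a bias-free one-hidden-layer $12r$-ReLU network $f$ with scalar output such that $D_f$ has exactly the first $2r^2+3$ moments of $\calN(0,1)$, and $\epsilon:=\dtv(D_f,\calN(0,1))>0$.

For $d\geq d_0(r)$ there is a family of bias-free one-hidden-layer $12r$-ReLU networks with outputs in $\R^d$ and weights $O_r(1)$, whose laws are $\epsilon$-far from $\calN(0,\Id_d)$ and take $e^{\Omega(\sqrt d)}$ queries to $\STAT(d^{-r^2/4})$ to test.
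\end{theorem}

Define a power series by
\[
\calE(x)=\sum_{l\ge0}c_lx^l,\qquad c_l=\frac{(-1/2)^l}{l!\,(2l+1)},\qquad\text{so that}\quad s\,\calE(s^2)=\int_0^se^{-t^2/2}\,\mathrm dt .
\]
The next lemma, proved in Appendix~\ref{app:span}, supplies the rank of the relevant Jacobian.

\begin{lemma}\label{lem:span}
There are positive numbers $a_0,\ldots,a_{r-1}$ and $b_1,\ldots,b_{2r}$ such that the products $\calE(a_ix)\calE(b_jx)$ span $\R[[x]]/(x^{r^2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $G_\eta(y,z)=y+S_\eta(y,z)$. For independent standard Gaussians $y,z$, conditioning on $y$ shows that $G_0(y,z)\sim\calN(0,2)$ and
\begin{equation}\label{eq:port}
\frac{\E[ze^{sG_0}]}{\E[e^{sG_0}]}=se^{-s^2/2}\,\E[\sgn(y)e^{sy}]=s\,\E[\sgn(y+s)]=\sqrt{2/\pi}\;s^2\calE(s^2).
\end{equation}

For a small matrix $\rho\in\R^{r\times2r}$, let $y_i,z_i,y_j',z_j'$ be jointly Gaussian with mean zero and variance one. Let them be uncorrelated except that $\E[z_iz_j']=\rho_{ij}$. They are an invertible linear image of a standard Gaussian vector. Define
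\[
X_{\eta,\rho}=\sum_i\sqrt{a_i}\,G_\eta(y_i,z_i)+\sum_j\sqrt{b_j}\,G_\eta(y_j',z_j').
\]
For $\eta>0$, this is the output of a bias-free, non-affine, one-hidden-layer $6r$-ReLU network.

Let $\kappa(\eta,\rho)\in\R^{r^2}$ list the cumulants of $X_{\eta,\rho}$ of orders $4,6,\ldots,2r^2+2$. The parameter $\rho$ enters only through the Gaussian density, and $|G_\eta(y,z)|\le|y|+|z|$. By dominated convergence, $\kappa$ and $\partial_\rho\kappa$ are jointly continuous for $\eta\geq0$ and $\rho$ near $0$. Since $X_{0,0}$ is Gaussian, $\kappa(0,0)=0$.

At $\rho=0$, differentiating the density in $\rho_{ij}$ multiplies it by $z_iz_j'$. So \eqref{eq:port} gives
\[
\frac{\partial}{\partial\rho_{ij}}\log\E e^{sX_{0,\rho}}\Big|_{\rho=0}=\frac2\pi\,a_ib_j\,s^4\,\calE(a_is^2)\,\calE(b_js^2).
\]
By Lemma~\ref{lem:span}, $\partial_\rho\kappa(0,0)$ is surjective. The implicit function theorem, with $\eta$ as a continuous parameter, now gives $\eta>0$ and $\rho$ such that $\kappa(\eta,\rho)=0$.

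Let $X,\tilde X$ be independent copies of this $X_{\eta,\rho}$, and let $g_0$ be an independent standard Gaussian. For small $\delta>0$, let $f$ be the network with output
\[
\delta(X-\tilde X)+\sigma g_0,\qquad\sigma^2=1-2\delta^2\Var X .
\]
This output is symmetric, has variance one, and has vanishing cumulants of orders $4,6,\ldots,2r^2+2$. So it has the stated moments. As $f$ is continuous and not affine, Corollary~\ref{cor:rigid} gives $\epsilon>0$.

It remains to apply Lemma~\ref{lem:sq}. The density ratio of $\calN(\delta t,\sigma^2)$ to $\calN(0,1)$ has squared $L^2(\gamma)$ norm $e^{\delta^2t^2/(2-\sigma^2)}/(\sigma\sqrt{2-\sigma^2})$. The variable $X-\tilde X$ is subgaussian. By Jensen's inequality, for small enough $\delta$ the law $D_f$ has density $(1+\psi)\gamma$ with $\beta=\|\psi\|_{L^2(\gamma)}<\infty$. For a unit vector $v$, the network
\[
(z,z')\mapsto f(z)v+(\Id-vv^\top)z'
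\]
generates $(1+\psi(\ip{v,x}))\gamma(x)$, which is at distance $\epsilon$ from $\gamma$. Take $N=2r^2+4$, and note that $3\beta d^{-N/8}\le d^{-r^2/4}$ for large $d$.
\end{proof}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:sq}}\label{app:sq}

\begin{proof}
Two independent uniform unit vectors have inner product exceeding $d^{-1/4}/2$ in absolute value with probability at most $2e^{-\sqrt d/8}$. By a union bound, there are $T=\lfloor e^{\sqrt d/20}\rfloor$ matrices $V$ with $\|V^\top V'\|_\op\le d^{-1/4}$ for all distinct pairs.

Write $\psi_V(x)=\psi(V^\top x)$. In the singular bases of $V^\top V'$, the coordinates of $V^\top g$ and $V'^\top g$ form independent pairs, each with correlation at most $d^{-1/4}$. Expand $\psi$ in the two corresponding Hermite bases. Only degrees at least $N$ occur, so Cauchy--Schwarz gives $|\ip{\psi_V,\psi_{V'}}|\le\beta^2d^{-N/4}$ in $L^2(\gamma)$.

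Suppose that a query $\phi$ has $|\ip{\phi,\psi_V}|>2\beta d^{-N/8}$ for $L$ of these matrices. Pairing $\phi$ with the appropriately signed sum of their $\psi_V$ gives
\[
4\beta^2d^{-N/4}L^2\le\beta^2\bigl(L+L^2d^{-N/4}\bigr),
\]
so $L\le d^{N/4}$. For every other $V$ among the $T$ matrices, the value $\E\phi(g)$ is a legal answer for $D_V$.

Fix the random seed of a tester making $q$ queries, and answer each query by its Gaussian expectation. This transcript is legal for all but a $qd^{N/4}/T$ fraction of the matrices. Averaging over the seed, success requires $qd^{N/4}/T\ge1/3$. Finally, $d^{N/4}=e^{o(\sqrt d)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first work in a fixed dimension. This is where we use that Theorem~\ref{thm:moments} allows discontinuous maps.

\begin{lemma}\label{lem:compact}
Fix $k$ and $t$. Suppose that $k$-ReLU pushforwards $D_j$ on $\R^t$ converge weakly to a law with the same moments as $\calN(0,\Id_t)$ up to degree $m_k$. Then $\dtv(D_j,\calN(0,\Id_t))\to0$ along a subsequence.
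\end{lemma}

\begin{proof}
By \eqref{eq:form}, we may take every latent dimension to be $n=k+t$. For an activation pattern $\sigma\in\{0,1\}^k$, let $P_{j,\sigma}$ be its region in the $j$th network, and let $A_{j,\sigma}z+b_{j,\sigma}$ be the output there. Up to a null set, $P_{j,\sigma}$ is an intersection of $k$ sets $\{\ip{\nu,z}\le c\}$ with $\|\nu\|=1$ and $c\in[-\infty,\infty]$. Pass to a subsequence on which all these parameters converge. The indicators of the $P_{j,\sigma}$ then converge almost everywhere to those of polyhedra $P_\sigma$, which partition $\R^n$ up to null sets.

If $P_\sigma$ has positive measure, then $(A_{j,\sigma},b_{j,\sigma})$ is bounded in $j$. Otherwise, after normalization, a subsequence would converge to a nonzero affine map. The outputs would then diverge almost everywhere on $P_\sigma$, contradicting tightness. So we may assume that these pairs converge to some $(A_\sigma,b_\sigma)$.

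The networks now converge almost everywhere to a piecewise affine map of complexity $k$, which generates the limit law. By Theorem~\ref{thm:moments}, that law is $\calN(0,\Id_t)$. By Theorem~\ref{thm:main}, $A_\sigma A_\sigma^\top=\Id_t$ on each piece.

Replacing $P_{j,\sigma}$ by $P_\sigma$ costs $o(1)$ in total variation. Append $n-t$ rows that make $A_\sigma$ invertible, and append the same rows to $A_{j,\sigma}$. Invertible affine changes of variable act continuously on $L^1(\R^n)$, so the images of the density $\gamma\mathbf 1_{P_\sigma}$ converge in total variation. Discard the added coordinates and sum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=[-d,d]^d$. Query $d^{-M}x^\alpha\mathbf 1_K(x)$ for all $|\alpha|\le M$. Accept if every answer is within $d^{-3M}$ of its Gaussian expectation. The Gaussian is always accepted.

Suppose, for a contradiction, that along a sequence $d\to\infty$ some $\epsilon$-far output $X=F(g)$ can be accepted. For a unit vector $u$, the coefficients of $\ip{u,x}^i$ have $\ell^1$ norm at most $d^{i/2}$. Truncation changes Gaussian moments by $e^{-\Omega(d^2)}$. Thus, for large $d$,
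\begin{equation}\label{eq:accept}
\bigl|\E[\ip{u,X}^i\mathbf 1_K(X)]-\E g_1^i\bigr|\le d^{-M}\qquad\text{for all }\|u\|=1,\ 0\le i\le M.
\end{equation}
In particular, $\Pr[X\notin K]\le d^{-M}$.

In \eqref{eq:form}, let $\Pi$ project onto the row space of $W$. Write $X=X_1+\xi$, where $\xi=A(\Id-\Pi)g$. Then $\xi$ is a centered Gaussian independent of $X_1$, and $X_1$ lies in a subspace $H$ of dimension $2k+1$. The component of $X$ in $H^\perp$ is a centered Gaussian, with covariance $\Sigma$, say. For a unit vector $u\in H^\perp$, \eqref{eq:accept} and Cauchy--Schwarz give
\[
|u^\top\Sigma u-1|\le d^{-M}+\sqrt3\,(u^\top\Sigma u)\,d^{-M/2}.
\]
Let $T$ act as the identity on $H$ and as $\Sigma^{-1/2}$ on $H^\perp$. Then $\|T-\Id\|_\op=O(d^{-M/2})$. Consequently $\|TX-X\|\to0$ in probability, and the law of $Tg'$ is $o(1)$-close to $\calN(0,\Id_d)$ in total variation.

The cross-covariance between the $H^\perp$ and $H$ components of $T\xi$ has its range in a subspace $H'\subseteq H^\perp$ of dimension $2k+1$. The component of $TX$ orthogonal to $H+H'$ is therefore standard Gaussian, and it is independent of the component $Z$ in $H+H'\cong\R^{4k+2}$. It follows that the law of $Z$ is $(\epsilon-o(1))$-far from $\calN(0,\Id_{4k+2})$.

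However, $Z$ is the output of a $k$-ReLU network, and it differs from the projection of $X\mathbf 1_K(X)$ by $o(1)$ in probability. By \eqref{eq:accept}, these projections have bounded moments of the even order $M$, and their lower moments converge to the Gaussian ones. So a subsequence of the laws of $Z$ converges weakly to a law with Gaussian moments up to degree $m_k$. This contradicts Lemma~\ref{lem:compact}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}

\begin{proof}
Set $c_l=0$ for $l<0$. For $0\le i<r$, let $T_i$ be the $r\times2r$ matrix $(c_{l-q})$ with rows $ir\le l<(i+1)r$ and columns $0\le q<2r$.

We claim that $T_i$ has rank $r$. For $i\le1$, it contains an $r\times r$ triangular submatrix with unit diagonal. For $i\ge2$, a dependence among the rows gives $\sum_{t=0}^{r-1}\lambda_tc_{p+t}=0$ for $2r$ consecutive positive integers $p$. Multiplying by $(-2)^p(p+r-1)!$ shows that the rational function
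\[
p\mapsto\sum_{t=0}^{r-1}\lambda_t(-1/2)^t\,\frac{(p+t+1)(p+t+2)\cdots(p+r-1)}{2p+2t+1}
\]
has $2r$ zeros. Over a common denominator, its numerator has degree at most $2r-2$, so it vanishes identically. Its residue at $p=-t-1/2$ is a nonzero multiple of $\lambda_t$. Hence all $\lambda_t$ vanish, proving the claim. Choose a set $Q_i$ of $r$ independent columns of $T_i$.

Next we choose the $a_i$. The coefficient of $x^l$ in $(a_ix)^q\calE(a_ix)$ is $c_{l-q}a_i^l$. Let $\Delta_j$ be the determinant of these coefficients over rows $l<jr$ and columns $(i,q)$ with $i<j$ and $q\in Q_i$. Set $\Delta_0=1$. Expand $\Delta_{j+1}$ along its last $r$ columns. The term using the row set $S$ is a multiple of $a_j^{\sum_{l\in S}l}$. The largest exponent occurs only for the last $r$ rows, and its coefficient is $\pm\Delta_j\det T_j[Q_j]$. Inductively, we can choose $a_j>0$ so that $\Delta_{j+1}\ne0$. Therefore the series $x^q\calE(a_ix)$, for $i<r$ and $q<2r$, span $\R[[x]]/(x^{r^2})$.

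Finally, put $b_j=j\zeta$. For $q<2r$, the $q$th divided difference of $b\mapsto\calE(bx)$ at $b_1,\ldots,b_{q+1}$ lies in the span of the $\calE(b_jx)$. Modulo $x^{r^2}$, it tends to $c_qx^q$ as $\zeta\to0$, and $c_q\ne0$. Spanning a finite-dimensional space is an open condition, so every sufficiently small $\zeta>0$ works.
\end{proof}

\end{document}
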